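# Reinforcement, Affiliation, and Conditionally I.I.D. Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Symmetry and reinforcement are necessary for one-step-ahead forecasts to come from a conditionally i.i.d. (CIID) model, but they are sufficient only in the smallest cases. We show that what they miss is bounded independently of the number of periods. With $n$ outcomes, a forecast with these properties gives every history at most $ne^n$ times its probability under a single CIID model. Its cumulative relative entropy from that model's forecasts is therefore at most $n+\log n$. The base $e$ and the linear order in $n$ are optimal, and without reinforcement there is no horizon-free bound. For ordered outcomes and symmetric affiliated forecasts over $T$ periods, the worst-case cumulative relative entropy has exact order $\min\{n,\log T\}$. Thus the symmetric affiliated signal model of auction theory is within $O(\log T)$ of a CIID model, however many values the $T$ signals can take.

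## 1 Introduction

An agent who regards their observations as independent draws from an unknown distribution makes forecasts with two simple properties. The order of the observations is irrelevant (*symmetry*), and seeing an outcome does not make it less likely to recur (*reinforcement*). Fudenberg and Lanzani [2026] show that with two periods and two outcomes these properties characterize CIID models. In general they do not, and the exact characterization requires complete positivity of a tensor of implied moments, which is much harder to check and to interpret.

This leaves open how much of Bayesian learning the two simple properties capture. Each additional period brings new moment restrictions, so one might expect a symmetric, reinforcing agent to be able to drift ever further from all CIID models.

Our first main result shows that this cannot happen. Give a Bayesian, as a prior, the agent's own belief about the final outcome frequencies. Then the likelihood ratio of the agent against this Bayesian is at most $ne^n$ on every history, whatever the horizon $T$. Under symmetry alone, the corresponding factor must grow at least as fast as $T^{(n-1)/2}$.

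This bound is weak when outcomes are finely measured, as with inflation or returns. Such outcomes are ordered, and the natural counterpart of reinforcement is *affiliation*: higher observations raise the forecast in the likelihood ratio order. Our second main result shows that symmetric affiliated forecasts are within $O(\log T)$ of a CIID model in cumulative relative entropy, uniformly in $n$. For general symmetric forecasts the best uniform bound is linear in $T$. We give matching lower bounds for both results, and apply them to testing and to common priors.

**Related work** Diaconis and Freedman [1980] show that a short initial segment of an exchangeable sequence is nearly CIID, and Theorem 1 uses their prior. Gavalakis, Johnson, and Kontoyiannis [2024] treat relative entropy. Positivity constraints can improve the approximation of small marginals, as Zeiss and Berta [2026] show in the quantum setting. We instead approximate the entire sequence. For that problem, the de Finetti reductions of Christandl, König, and Renner [2009] and Bardet, Lancien, and Nechita [2018] lose a factor that is polynomial in $T$. Vovk [2025] reviews why exchangeability alone forces an unbounded loss, even with binary outcomes.

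Leonetti [2016] shows that with binary outcomes the reinforcement inequalities imply an exact representation if and only if $T\le3$. Milgrom and Weber [1982] brought affiliation to auction theory. Our proof for affiliated forecasts conditions on a block of observations, a device also used by Berta, Gavalakis, and Kontoyiannis [2023].

## 2 The Model

Outcomes lie in $Y=\{1,\dots,n\}$ and there are $T\ge2$ periods. A *forecast* specifies $q^{(h)}\in\Delta(Y)$ after each history $h$ of length less than $T$. Multiplying these probabilities gives a law $P$ on $Y^T$. Forecasts after histories of probability zero are unrestricted.

A prior $\mu\in\Delta(\Delta(Y))$ generates the CIID law
$$P_\mu(y_1,\dots,y_T)=\int\prod_t\theta_{y_t}\,d\mu(\theta)$$
and forecasts $q_\mu$. We write $P_\theta$ when $\mu$ is a point mass at $\theta$.

**Definition 1.** A forecast is *symmetric* if $P$ is invariant under permutations of the periods.

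This combines the count sufficiency and pairwise exchangeability conditions of Fudenberg and Lanzani [2026]. All histories with count vector $\nu$ then have the same probability $m_\nu$, and $q_i^{(\nu)}=m_{\nu+e_i}/m_\nu$. Here $e_i$ is the $i$-th unit vector, and we write $|\nu|=\sum_i\nu_i$.

**Definition 2.** A symmetric forecast satisfies *reinforcement* if $q_i^{(\nu+e_i)}\ge q_i^{(\nu)}$ whenever $|\nu|\le T-2$ and $m_{\nu+e_i}>0$.

Every CIID forecast has both properties. We measure departures from CIID by relative entropy, with natural logarithms.

**Definition 3.** The *gap* of a forecast is
$$\Gamma(P)=\inf_\mu \mathrm{KL}(P\|P_\mu)=\inf_\mu\ \mathbb E_P\sum_{t=0}^{T-1}\mathrm{KL}\big(q^{(h_t)}\,\|\,q_\mu^{(h_t)}\big).$$

The gap is a total over all periods. It is zero exactly when the forecast has a CIID representation.

The *empirical prior* $\hat\mu$ is the distribution under $P$ of the vector of realized frequencies. A draw from $P_{\hat\mu}$ is a resample, with replacement, of a draw from $P$. The resample is a permutation with probability $T!/T^T$, so symmetry gives
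$$P\le e^TP_{\hat\mu}.\tag{1}$$

## 3 Binary Outcomes

With two outcomes, an elementary argument gives a bound in both directions.

**Proposition 1.** *If $n=2$ and the forecast satisfies symmetry and reinforcement, there is a prior $\mu$ with $P_\mu/8\le P\le 8P_\mu$.*

Here reinforcement makes $m_{(k,T-k)}$ log-convex in $k$. The proof approximates this sequence by a sum of exponentials, using a tangent-line construction as in Abakumov and Doubtsov [2015]. Neither the argument nor its conclusion extends to more outcomes.

**Example 1.** Let $n=3$, $T=2$, $P(11)=P(22)=\varepsilon^2$, $P(12)=P(21)=\varepsilon-\varepsilon^2$, and $P(33)=1-2\varepsilon$. Symmetry and reinforcement hold. Every CIID law has $P_\mu(12)^2\le P_\mu(11)P_\mu(22)$, so no two-sided bound holds uniformly as $\varepsilon\to0$.

## 4 General Outcomes: A Horizon-Free Bound

The upper bound, which is the one that controls the gap, survives. Let $D(h)\le n$ be the number of distinct outcomes in $h$.

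**Theorem 1.** *If the forecast satisfies symmetry and reinforcement, then*
$$P(h)\le D(h)\,e^{D(h)}\,P_{\hat\mu}(h)\qquad\forall h\in Y^T.$$
*In particular, $\Gamma(P)\le n+\log n$ for every $T$.*

Reinforcement enters the proof only through the next lemma.

**Lemma 1.** *Under symmetry and reinforcement, if $m_\nu>0$ and $1\le|\nu|\le T-1$, then*
$$\sum_{i:\nu_i>0}\frac1{m_{\nu-e_i}}\le\frac1{m_\nu}.\tag{2}$$

*Proof.* Summing over $i$ with $\nu_i>0$,
$$\sum_i \frac{m_\nu}{m_{\nu-e_i}}=\sum_i q_i^{(\nu-e_i)}\le\sum_i q_i^{(\nu)}\le1.\qquad\square$$

Iterating (2) shows that the subsamples of a likely history must also be likely. On the other hand, $P_{\hat\mu}(h)$ is a weighted sum of the probabilities of these subsamples, with weights given by a balls-in-cells problem. The next lemma implies that the weights are spread widely enough to cancel every power of $T$. Let $H$ denote Shannon entropy, and let $w_k=k!\,e^k/k^k$.

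**Lemma 2.** *Let $A_k$ be the number of occupied cells when $k\ge1$ balls fall independently and uniformly into $k$ cells. Then $\operatorname{Var}(A_k)\le (k-1)/4$ and $e^{H(A_k)}\ge w_k/e$.*

**Remark.** The factor $D(h)$ comes only from the last period. The proof shows that it can be dropped whenever (2) also holds at $|\nu|=T$.

## 5 Ordered Outcomes: Affiliation

Now give $Y$ its usual order, and let $\vee$ and $\wedge$ denote coordinatewise maximum and minimum.

**Definition 4.** A forecast is *affiliated* if $P$ is log-supermodular: $P(h\vee h')P(h\wedge h')\ge P(h)P(h')$ for all $h,h'\in Y^T$.

With symmetry and full support, this says that for $j>i$ the ratio $q^{(h)}_j/q^{(h)}_i$ is nondecreasing in each past outcome. Reinforcement is not assumed in this section.

**Theorem 2.** *There is an absolute constant $C$ such that every symmetric affiliated forecast satisfies:*

1. *$P(h)\le e^{D(h)}P_{\hat\mu}(h)$ for all $h\in Y^T$.*
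2. *$\Gamma(P)\le\min\{n,\ C\log T\}$.*

Part 1 follows because affiliation implies (2) in every period. The logarithmic bound needs a different prior and a different argument. Under affiliation, learning that an outcome equals $y$ changes beliefs by no more than the difference between learning that it is above $y$ and learning that it is below $y$. If $y$ has rank $r$ from the nearer end of the sample, this difference has order $1/r$ once half the sample is known. Summing over ranks gives $\log T$.

## 6 Tightness of the Bounds

Some condition beyond symmetry is needed. An agent who expects draws without replacement from an urn with $T/n$ copies of each outcome is certain of the final counts. By Stirling's formula, for fixed $n$ these counts have probability $O(T^{-(n-1)/2})$ under every CIID law. Hence $\Gamma(P)\ge\frac{n-1}2\log T-O(1)$.

No choice of prior can lower the base $e$ in Theorem 1.

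**Proposition 2.** *For every $T$ there are $n$, a symmetric forecast satisfying reinforcement, and an event $E$ such that $P(E)\ge1/2$ and $P_\mu(E)\le T!/T^T$ for all $\mu$.*

Since $D(h)\le T$, a universal bound $P(h)\le Ca^{D(h)}P_\mu(h)$ would require $Ca^T\ge T^T/(2\,T!)$ for all $T$, and hence $a\ge e$. The same example has a gap of order $T$, so reinforcement cannot replace affiliation in Theorem 2.

**Theorem 3.** *There are $c>0$ and $T_0$ such that for all $n\ge2$ and $T\ge T_0$, some symmetric affiliated forecast satisfying reinforcement has*
$$\Gamma(P)\ge c\min\{n,\log T\}.$$
*Moreover, after every history of positive probability and length at most $T-2$, its forecasts for the next two periods have a CIID representation.*

Thus Theorem 2 has the right order jointly in $n$ and $T$, and the worst-case gap over all horizons in Theorem 1 has order $n$. Imposing the full two-period test of Fudenberg and Lanzani [2026] after every history would not improve either order.

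## 7 Applications

### 7.1 The Testable Content of CIID Learning

Let $\mathcal R$ be the set of laws of symmetric forecasts that satisfy reinforcement.

**Corollary 1.** *Let $K=ne^n$.*

1. *For $P\in\mathcal R$ and $V:Y^T\to[0,\infty)$, $\ \mathbb E_PV\le K\sup_\theta\mathbb E_{P_\theta}V$.*
2. *Every $P\in\mathcal R$ is exactly the belief of a CIID Bayesian who has received a signal about the history, where the signal has ex-ante probability $1/K$.*
3. *For every law $Q$ on $Y^T$, symmetric or not,*
$$0\le\Gamma(Q)-\inf_{P\in\mathcal R}\mathrm{KL}(Q\|P)\le\log K.$$

*Proof.* Parts 1 and 3 follow from $P\le KP_{\hat\mu}$ and the fact that $\mathcal R$ contains all CIID laws. For part 2, use the prior $\hat\mu$ and send the signal with probability $P(h)/(KP_{\hat\mu}(h))$ when the history is $h$. □

By part 1, a level-$\alpha$ test of the i.i.d. hypothesis has power at most $K\alpha$ against $\mathcal R$, however long the sample. By part 3, for any data-generating process, all the moment restrictions beyond symmetry and reinforcement change the best attainable expected log score by at most $n+\log n$ in total.

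### 7.2 Symmetric Common Priors over Signals

Now read $y_1,\dots,y_T$ as the signals of $T$ players. Auction models commonly assume either that signals are CIID or that they are symmetric and affiliated. Theorem 2 carries probability bounds from the first model to the second.

**Corollary 2.** *If an event has probability at most $\varepsilon\in(0,1)$ under every i.i.d. law, then under every symmetric affiliated common prior its probability is at most*
$$\min\Big\{e^n\varepsilon,\ \frac{C\log T+\log2}{\log(1/\varepsilon)}\Big\}.$$

*Proof.* Apply Theorem 2 and the inequality $\mathrm{KL}(P\|P_\mu)\ge P(E)\log(1/P_\mu(E))-\log2$. □

## 8 Discussion

Exact CIID rationalizability becomes more demanding with every period, but the total discrepancy left by symmetry and reinforcement stays bounded. With affiliated forecasts, refining the outcome space costs at most a logarithm of the horizon.

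These results concern likelihoods and cumulative discrepancies. They do not say that the agent and the Bayesian nearly agree after histories that the agent considers very unlikely, nor that the approximating model in Theorem 2 is itself affiliated. The best polynomial factor in Theorem 1 and the best constant in Theorem 2 remain open.

## A Appendix

We use Stirling's bounds $\sqrt{2\pi k}\le w_k\le\sqrt{2\pi k}\,e^{1/(12k)}$ and three published results.

**Theorem A** (Vatutin and Mikhailov, 1982). $A_k-1$ is distributed as a sum of $k-1$ independent Bernoulli variables.

**Theorem B** (Baillon, Cominetti, and Vaisman, 2016). A sum of independent Bernoulli variables with standard deviation $\sigma>0$ takes each value with probability at most $0.469/\sigma$.

**Theorem C** (Karlin and Rinott, 1980). On a product of totally ordered sets, products and marginals of log-supermodular functions are log-supermodular. Under a log-supermodular density, bounded increasing functions have nonnegative covariance.

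### A.1 Proof of Proposition 1

Write $m_k=m_{(k,T-k)}$. Reinforcement at $|\nu|=T-2$ gives $m_k^2\le m_{k-1}m_{k+1}$. If $m_k=0$ for all $0<k<T$, then $P$ is CIID. Otherwise all $m_k$ are positive, and the linear interpolation $\phi$ of $\log_2m_k$ is convex on $[0,T]$.

Set $x_0=0$. Given $x_{j-1}<T$, let $\ell_j$ be the steepest line below $\phi$ with $\ell_j(x_{j-1})=\phi(x_{j-1})-1$. It touches $\phi$ at an integer $z_j>x_{j-1}$. Let $x_j\ge z_j$ be the largest $x\le T$ with $\ell_j(x)\ge\phi(x)-1$, and stop when $x_j=T$. Then $\phi-1\le\max_j\ell_j\le\phi$.

By convexity, the affine function $\ell_{j+1}-\ell_j$ is at most $-1$ on $[0,z_j]$ and at least $1$ on $[z_{j+1},T]$. So at each point $\sum_j2^{\ell_j}$ is bounded by two geometric series, and
$$m_k/2\le\sum_j2^{\ell_j(k)}\le4m_k.$$
Each $2^{\ell_j(k)}$ is a positive multiple of $u_j^k(1-u_j)^{T-k}$ for some $u_j\in(0,1)$. The resulting mixture has total mass in $[1/2,4]$, and normalizing it proves the claim. □

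### A.2 Proof of Lemma 2

The variance bound follows from Theorem A. Let $s_k=\sum_a\Pr(A_k=a)^2$. Since $H(A_k)\ge-\log s_k$, it suffices to show that $s_k\le e/w_k$. For $k\le5$ this is a direct computation:

| $k$ | Law of $A_k$ | $s_k$ at most | $e/w_k$ at least |
|---|---|---|---|
| 1 | $(1)$ | 1 | 1 |
| 2 | $(1,1)/2$ | 0.50 | 0.73 |
| 3 | $(1,6,2)/9$ | 0.51 | 0.60 |
| 4 | $(1,21,36,6)/64$ | 0.44 | 0.53 |
| 5 | $(1,60,300,240,24)/625$ | 0.39 | 0.47 |

Let $k\ge6$, $r=(1-1/k)^k$, $x=(k-1)^{-2}$, and $y=1/(2k)$. Summing the covariances of the empty-cell indicators gives
$$\operatorname{Var}(A_k)/k=r+r^2\big[(k-1)(1-x)^k-k\big].$$
Since $(1-x)^k\ge1-kx+\binom k2x^2-\binom k3x^3$, the bracket is at least $-2-\frac1{2(k-1)}\ge-2-1.2y$. The function $r-(2+1.2y)r^2$ is decreasing for $r\ge1/4$, and $1/4\le r\le e^{-1}/(1+y)$. Therefore
$$\frac{\operatorname{Var}(A_k)}k\ge\frac{e-2+(e-1.2)y}{e^2(1+y)^2}\ge\frac{e-2}{e^2},$$
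where the last step uses $e-1.2\ge(e-2)(2+y)$ for $y\le1/12$.

If $A_k'$ is an independent copy of $A_k$, then $A_k-A'_k$ is a shifted Bernoulli sum. Theorem B gives
$$s_k=\Pr(A_k=A_k')\le\frac{0.469\,e}{\sqrt{2(e-2)k}}.$$
Hence $s_kw_k/e\le0.469\sqrt{\pi/(e-2)}\,e^{1/72}<0.995$. □

### A.3 Proof of Theorem 1

Fix $h\in Y^T$ with counts $\nu$ and $m_\nu>0$. Products below run over the $D=D(h)$ outcomes that appear in $h$. Because $m_{\nu-e_i}\ge m_\nu$, inequality (2) holds at $\nu$ with its right side multiplied by $K=D$. If (2) holds at $\nu$ as it stands, take $K=1$ instead.

*Step 1: Subsamples.* For $0\le\alpha\le\nu$, let
$$c_\alpha=\frac{(T-|\alpha|)!}{\prod_i(\nu_i-\alpha_i)!},\qquad z_\alpha=\frac{c_\alpha m_\nu}{Km_\alpha}.$$
The number $c_\alpha$ counts the decreasing lattice paths from $\nu$ to $\alpha$. Classifying paths by their last step,
$$\sum_{|\beta|=t-1}\frac{c_\beta}{m_\beta}=\sum_{|\alpha|=t}c_\alpha\sum_{i:\alpha_i>0}\frac1{m_{\alpha-e_i}}.$$
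So downward induction and (2) give
$$\sum_{|\alpha|=t}z_\alpha\le1\qquad\text{for every }t\le T.\tag{3}$$

*Step 2: The empirical prior.* Let $N$ be the final count vector under $P$, and let $(x)_a$ be the falling factorial. The Stirling numbers of the second kind satisfy
$$x^k=\sum_aS(k,a)(x)_a,\qquad \Pr(A_k=a)=\frac{S(k,a)(k)_a}{k^k}.$$
By symmetry, $\mathbb E_P\prod_i(N_i)_{\alpha_i}=(T)_{|\alpha|}m_\alpha$. Let $\mathbf A$ be a vector with independent coordinates distributed as $A_{\nu_i}$, and equal to zero where $\nu_i=0$. Then
$$P_{\hat\mu}(h)=\mathbb E_P\prod_i\Big(\frac{N_i}T\Big)^{\nu_i}=\frac{w_T}{\prod_iw_{\nu_i}}\,\mathbb E\Big[\frac{m_{\mathbf A}}{c_{\mathbf A}}\Big]=\frac{m_\nu}{K}\,\frac{w_T}{\prod_iw_{\nu_i}}\,\mathbb E\Big[\frac1{z_{\mathbf A}}\Big].\tag{4}$$

*Step 3: Entropy.* By (3), $z$ is a subprobability on each set $\{|\alpha|=t\}$. Jensen's inequality and the nonnegativity of relative entropy give
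$$\log\mathbb E[1/z_{\mathbf A}]\ge\mathbb E[-\log z_{\mathbf A}]\ge H\big(\mathbf A\,\big|\,|\mathbf A|\big)=\sum_iH(A_{\nu_i})-H(|\mathbf A|).$$
An integer-valued variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$, as one sees by adding uniform noise and comparing with a normal density. By Lemma 2, $\operatorname{Var}|\mathbf A|\le(T-1)/4$, so $e^{H(|\mathbf A|)}\le\sqrt{2\pi T}\le w_T$. Using Lemma 2 again,
$$\mathbb E[1/z_{\mathbf A}]\ge e^{-D}\,\frac{\prod_iw_{\nu_i}}{w_T}.$$
Substituting in (4) gives $P_{\hat\mu}(h)\ge m_\nu e^{-D}/K$. □

### A.4 Proof of Theorem 2

**Part 1.** Apply affiliation to two histories that differ by swapping $i$ and $j$. This gives $m_{\eta+e_i+e_j}^2\le m_{\eta+2e_i}m_{\eta+2e_j}$ for $|\eta|=T-2$. Since $m_\nu=\sum_lm_{\nu+e_l}$, Cauchy–Schwarz extends this to all smaller $\eta$.

Fix $\nu\ne0$ with $|\nu|\le T$ and $m_\nu>0$. For $i,j$ in its support, let $x_i=m_\nu/m_{\nu-e_i}$ and $\rho_{ij}=m_{\nu-e_i+e_j}/m_\nu$. Then $x_i\sum_j\rho_{ij}\le1$ and $\rho_{ij}\rho_{ji}\ge1$, so
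$$\sum_ix_i\ge\sum_{i,j}x_i^2\rho_{ij}\ge\sum_{i,j}x_ix_j.$$
Hence $\sum_ix_i\le1$, which is (2). Section A.3 now applies with $K=1$. This also gives $\Gamma(P)\le n$.

**Part 2.** Below, $C$ denotes absolute constants that may change from line to line. By (1) we may assume $T$ is large.

Passing each outcome independently through a kernel proportional to $\varepsilon^{(i-j)^2}$ preserves symmetry and, by Theorem C, affiliation. Since $\Gamma$ is lower semicontinuous, we may assume full support. Next replace each outcome $i$ by an independent uniform draw from $((i-1)/n,i/n]$. Rounding back preserves the CIID property and cannot increase relative entropy. So it suffices to treat a symmetric log-supermodular density $f$ on $[0,1]^T$ that is bounded and bounded away from zero.

For nonnegative functions $p,r$ and $c\ge1$, define
$$d(p,r)=\int(\sqrt p-\sqrt r)^2,\qquad\delta_c(p,r)=\int\big[(p-cr)_++(r-cp)_+\big].$$
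Both are symmetric, jointly convex, and of the form $\int r\,\phi(p/r)$ with $\phi$ convex. They satisfy
$$d(p,s)\le2d(p,r)+2d(r,s),\qquad\delta_{cc'}(p,s)\le cc'\big(\delta_c(p,r)+\delta_{c'}(r,s)\big).\tag{5}$$
If $p$ and $r$ have masses $\alpha,\beta>0$, then also
$$\alpha\, d(p/\alpha,r/\beta)\le4d(p,r),\qquad\alpha\,\delta_{2c^2}(p/\alpha,r/\beta)\le4c\,\delta_c(p,r).\tag{6}$$
The first bound in (6) follows from the triangle inequality in $L^2$. The second holds pointwise if $\alpha/\beta\in[1/(2c),2c]$, and otherwise follows from $\delta_c(p,r)\ge\alpha/2$.

*Step 1: Forecasts at order statistics.* Let $h$ consist of the first $T-1$ outcomes, and let $q$ be the density of $y_T$ given $h$. Define the odds $O(y)=\int_y^1q\big/\int_0^yq$, and let $O_s$ be their value at the $s$-th largest entry of $h$. We claim that, with $\sigma=\min\{s,T-s\}$,
$$\Pr\Big(\Big|\log O_s-\log\frac s{T-s}\Big|>x\Big)\le2e^{1-\sigma x^2/16},\qquad0<x\le1.\tag{7}$$

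Fix one entry $y$ of $h$ and call the others $v$. By affiliation, the odds $O(y;v)$ at threshold $y$ are nondecreasing in $v$, and they are symmetric in $v$. Let $J_{j,k}(y)$ be the integral of $O(y;v)^kf(y,v,z)$ over $z<y$ and over those $v$ whose first $j$ coordinates, and no others, exceed $y$.

Using up one factor $O(y;v)$ changes the range $z<y$ to $z>y$. Then swapping $z$ with a low coordinate of $v$ preserves $f$ and weakly raises the odds. Hence $J_{j,k}\le J_{j+1,k-1}$ when $k\ge2$ and $j\le T-3$. Also, $\int J_{j,1}(y)\,dy=(j+1)!\,(T-2-j)!/T!$, because all orderings of the outcomes are equally likely. So for $1\le k\le T-s$,
$$\mathbb E\frac{O_s^k}{1+O_s}=(T-1)\binom{T-2}{s-1}\int J_{s-1,k}(y)\,dy\le\frac{T-s}T\prod_{i=0}^{k-1}\frac{s+i}{T-s-i}.$$

Take $k=\lceil x\sigma/8\rceil$, so that each factor in the product is at most $e^{x/2}s/(T-s)$. Since $u^k/(1+u)$ increases in $u$, Markov's inequality bounds the upper tail in (7) by $e^{x-kx/2}$. Reversing the order of $[0,1]$ gives the lower tail.

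*Step 2: From stable forecasts to a prior.* Let $X=(X_1,\dots,X_N)$ have a positive exchangeable density $f_X$, and let $m=\lfloor(N-1)/2\rfloor$. Let $r_k$ be the density of $X_N$ given $X_1,\dots,X_k$. For an absolute constant $c$, put
$$\varepsilon=\mathbb E\,d(r_{N-1},r_m),\qquad\varepsilon'=\mathbb E\,\delta_c(r_{N-1},r_m).$$
We construct a prior $\mu$ with
$$\mathrm{KL}(f_X\|P_\mu)\le C\big(1+N\varepsilon+N\sqrt{N\varepsilon'}\big).\tag{8}$$

By convexity, $\varepsilon$ and $\varepsilon'$ also bound the expected distances between $r_k$ and $r_m$ for $m\le k\le N-1$. Let $A=(X_1,\dots,X_m)$. Given $A$, draw a block $B$ with the conditional law of $(X_{m+1},\dots,X_{2m})$, independently of the rest of $X$. Then $(A,B)$ is exchangeable. Let $\Theta$ be the forecast density after observing $B$ alone, and let $p_t$ be the density of $X_t$ given $B,X_1,\dots,X_{t-1}$.

For $t\le m$, $p_t$ is the forecast after a history that extends $B$, so the preceding bounds compare it with $\Theta$ directly. For $t>m$, $p_t$ is the forecast after $X_1,\dots,X_{t-1}$. Compare it successively with the forecasts after $A$, after $(A,B)$, and after $B$. In both cases (5) gives
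$$\mathbb E\,d(p_t,\Theta)\le C\varepsilon,\qquad\mathbb E\,\delta_{c^3}(p_t,\Theta)\le C\varepsilon'.$$
Let $R_t=p_t(X_t)/\Theta(X_t)$ and $\kappa=2c^3$, and let $G$ be the event that all $R_t\le\kappa$. The second bound gives $\pi:=\Pr(G^c)\le CN\varepsilon'$.

Let $g(x)=\mathbb E\prod_t\Theta(x_t)$ and $\Lambda=f_X(X)/(g(X)\prod_tR_t)$. Integrating over $X$ given $B$, and then over $B$, shows that $\mathbb E\Lambda=1$. Take $\mu$ to be the equal mixture of the law of $\Theta$ and the empirical prior. As in (1), $P_\mu$ dominates the density $(g+e^{-N}f_X)/2$. Thus
$$\mathrm{KL}(f_X\|P_\mu)\le\log2+N\pi+1+\sum_t\mathbb E\big[\mathbf 1_G\log\min\{R_t,\kappa\}\big].$$
Since $u\log\min\{u,\kappa\}-u+1\le C(\sqrt u-1)^2$, we have $\mathbb E\log\min\{R_t,\kappa\}\le C\varepsilon$. Since $\mathbb E(\log R_t)_-^2\le2\mathbb E[1/R_t]=2$, Cauchy–Schwarz shows that inserting $\mathbf 1_G$ adds at most $\sqrt{2\pi}$ to each term, where $\pi=\Pr(G^c)$. This proves (8).

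*Step 3: Removing the extremes.* Let $L=\lceil C_0\log T\rceil$, with $C_0$ chosen below, and let $N=T-2L\ge T/2$. Let $Z$ be the set of the $L$ largest and $L$ smallest outcomes, and let $X$ list the others in order of appearance. Given $Z$, $X$ has a positive exchangeable density on a cube. The history is recovered by inserting the elements of $Z$ at uniformly random positions.

Define a prior as follows. Draw $Z$, draw $\theta$ from the prior that Step 2 assigns to the law of $X$ given $Z$, and output the distribution with weight $N/T$ on $\theta$ and an atom of size $1/T$ at each element of $Z$. With probability
$$\frac{T!/T^T}{N!/N^N}\ge e^{-2L},$$
an i.i.d. sample of size $T$ uses each of these atoms exactly once. By (8) and Jensen's inequality,
$$\Gamma(P)\le2L+C\big(1+T\bar\varepsilon+T\sqrt{T\bar\varepsilon'}\big),\tag{9}$$
where bars denote averages over $Z$. It remains to show that $\bar\varepsilon\le C\log T/T$ and $\bar\varepsilon'\le CT^{-3}$ when $c=2\cdot225^2$.

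Return to $h$ and $q$ from Step 1. Let $\mathcal F$ record the $L$ largest and $L$ smallest values in $h$, together with the first $m$ of its other $N-1$ values. Let $I$ be the interval between the two groups of extremes, and let $\bar q=\mathbb E[q\mid\mathcal F]$.

The event $y_T\in I$ says that the last outcome is not extreme. It has probability $N/T$ and is independent of $(Z,X)$. On this event, $r_{N-1}$ and $r_m$ are $q$ and $\bar q$ conditioned on $I$. So (6) gives
$$\bar\varepsilon\le C\,\mathbb E\,d(q\mathbf 1_I,\bar q\mathbf 1_I),\qquad\bar\varepsilon'\le C\,\mathbb E\,\delta_{225}(q\mathbf 1_I,\bar q\mathbf 1_I).\tag{10}$$

*Step 4: Reduction to threshold events.* Given $\mathcal F$, the unrecorded values of $h$ and the outcome $y_T$ have a log-supermodular joint density on a box. Let $Q$ be the conditional density of the unrecorded values. Let $Q_y$, $Q^+_y$, and $Q^-_y$ be their densities given, in addition, $y_T=y$, $y_T>y$, and $y_T<y$.

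By affiliation, $Q_y/Q_y^-$ and $Q^+_y/Q_y$ are increasing. By Theorem C, $Q^+_y(S)\ge Q_y(S)$ for every increasing set $S$. Taking $S=\{Q_y>\lambda Q^-_y\}$ gives
$$\int(Q_y-\lambda Q^-_y)_+\le\int(Q^+_y-\lambda Q^-_y)_+\qquad\forall\lambda\ge0.$$
Under $Q_y^-$, the ratios $Q_y/Q_y^-$ and $Q_y^+/Q_y^-$ both have mean one, so the first is smaller in the convex order. Thus $\Phi(Q_y,Q^-_y)\le\Phi(Q^+_y,Q^-_y)$ for $\Phi\in\{d,\delta_{225}\}$. Reversing the order gives the same bound on $\Phi(Q_y,Q^+_y)$.

Now $Q$ is a mixture of $Q^+_y$ and $Q^-_y$, and Bayes' rule gives $q(y)/\bar q(y)=Q_y/Q$. By convexity,
$$\mathbb E[\Phi(q\mathbf 1_I,\bar q\mathbf 1_I)\mid\mathcal F]=\int_I\bar q(y)\Phi(Q_y,Q)\,dy\le\int_I\bar q(y)\Phi(Q^+_y,Q^-_y)\,dy.\tag{11}$$

*Step 5: Summing over ranks.* The $m$ recorded middle values cut $I$ into intervals $I_0,\dots,I_m$, numbered from the top. Put
$$\sigma_j=L+\min\{j,m-j\},\qquad\gamma_j=\frac{L+2j}{2L+2m},\qquad\Delta_j=\sup_{y\in I_j}\Big|\log O(y)-\log\frac{\gamma_j}{1-\gamma_j}\Big|.$$
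We claim that
$$\Pr(\Delta_j>x)\le Ce^{-\sigma_jx^2/C},\qquad0<x\le1,\tag{12}$$
with $C$ independent of $C_0$.

We may assume $\sigma_jx^2$ is large. The recorded middle values are a uniformly random $m$-subset of the $N-1\in\{2m,2m+1\}$ middle order statistics of $h$. Apply Hoeffding's inequality for sampling without replacement, counting from the nearer end. Except with probability $Ce^{-\sigma_jx^2/C}$, both endpoints of $I_j$ have rank from the top between the two numbers $s_\pm=L+2j\pm\lceil x\sigma_j/8\rceil$. In that case $O(y)$ lies between $O_{s_-}$ and $O_{s_+}$ on $I_j$. Each $\log(s_\pm/(T-s_\pm))$ is within $x/2$ of $\log(\gamma_j/(1-\gamma_j))$, and $\min\{s_\pm,T-s_\pm\}\ge\sigma_j/2$. So (7) proves (12).

For $y\in I_j$, the ratios $Q_y^+/Q$ and $Q^-_y/Q$ are proportional to
$$U^+=\frac1{\gamma_j}\int_y^1q\qquad\text{and}\qquad U^-=\frac1{1-\gamma_j}\int_0^yq.$$
These satisfy $U^\pm\le T$ and $|\log U^\pm|\le\Delta_j$. Let $\pi_j=\Pr(\Delta_j>1\mid\mathcal F)$. By (5) and (6),
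$$d(Q^+_y,Q^-_y)\le C\,\mathbb E[\min\{\Delta_j^2,1\}\mid\mathcal F]+CT\pi_j.$$
We also have $\delta_{225}(Q^+_y,Q^-_y)\le CT\pi_j$. This is trivial if $T\pi_j>1/2$. Otherwise $\mathbb E[U^\pm\mid\mathcal F]\in[1/(2e),e+1]$, so $Q^\pm_y/Q\in[1/15,15]$ on $\{\Delta_j\le1\}$, and the complement has $Q^\pm_y$-mass at most $2eT\pi_j$.

Finally, $r_m(I_j)$ is the conditional expectation of the fraction of $X_{m+1},\dots,X_N$ that fall in $I_j$. By exchangeability, at least $k$ of them do so with probability at most $(1-m/N)^k$. Hence $\mathbb E\,r_m(I_j)^2\le C/T^2$. Since $\bar q(I_j)=\Pr(y_T\in I\mid\mathcal F)\,r_m(I_j)$, also $\mathbb E\,\bar q(I_j)^2\le C/T^2$.

By (12), $\min\{\Delta_j^2,1\}$ has $L^2$ norm at most $C/\sigma_j$. Combining (10), (11), and Cauchy–Schwarz gives
$$\bar\varepsilon\le\frac CT\sum_{j=0}^m\frac1{\sigma_j}+CT^2e^{-L/C},\qquad\bar\varepsilon'\le CT^2e^{-L/C}.$$
For a large absolute $C_0$, these are at most $C\log T/T$ and $CT^{-3}$. Then (9) gives $\Gamma(P)\le C\log T$. □

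### A.5 Proof of Proposition 2

We adapt the urn of Hoppe [1984]. An outcome consists of one of $T$ colors and one of $M=T^2+T$ shades. After $t$ periods, with probability $t/(t+T^2)$ the next outcome copies a uniformly chosen past observation. Otherwise it is uniform among the outcomes whose color has not appeared. A feasible history with $D$ distinct outcomes has probability
$$\frac{T^{2D}\prod_{i:\nu_i>0}(\nu_i-1)!}{M^D\,(T)_D\,\prod_{t=0}^{T-1}(t+T^2)},$$
so the forecast is symmetric.

A previously seen outcome has probability $\nu_i/(t+T^2)$, which rises when it is seen again. An unseen outcome has probability at most $1/M$, and at least $1/M$ just after it is seen. So reinforcement holds.

Let $E$ be the event that all $T$ colors appear. Then $P(E)\ge1-\sum_{t<T}t/T^2\ge1/2$. Under $P_\theta$, its probability is $T!$ times the product of the color probabilities, which is at most $T!/T^T$. □

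### A.6 Proof of Theorem 3

Let $J$ be the largest odd integer with $J\le n-1$ and $4^J\le\sqrt T$. Use only $J+1$ outcomes, relabeled $0,\dots,J$, and let $\theta$ give probability $4^{-j}$ to $\{j,\dots,J\}$. Let $S_j$ be the number of outcomes in the history that are at least $j$. For $1\le j\le J$ put
$$W_j=\frac{S_j-T4^{-j}}{\sqrt{T4^{-j}}},$$
and set $W_0=W_{J+1}=0$. Define
$$P(h)\propto P_\theta(h)\exp\Big(\sum_{j\text{ odd}}|W_j|\Big).$$

*Step 1: Properties of the forecast.* $P$ is symmetric. It is affiliated because a convex function of $S_j$ is supermodular in $h$.

For $|\nu|=T-2$, the matrix $(m_{\nu+e_a+e_b})_{a,b}$ is proportional to the entrywise product of $\theta\theta^\top$ and one matrix for each odd $j$. By convexity of $|W_j|$ in $S_j$, each of the latter is obtained by repeating rows and columns of a nonnegative positive semidefinite $2\times2$ matrix, and so is completely positive. Entrywise products and sums preserve complete positivity, so the matrix is completely positive for every $|\nu|\le T-2$. By Theorem 2 of Fudenberg and Lanzani [2026], each two-period continuation therefore has a CIID representation. In particular, reinforcement holds.

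*Step 2: The gaps add up.* Condition on the $S_j$ with $j$ even. Under any i.i.d. law on $\{0,\dots,J\}$, the variables $S_j-S_{j+1}$ for odd $j$ are then independent binomials with $M_j=S_{j-1}-S_{j+1}$ trials. Under $P$ they are also independent, with laws $Q_j$ obtained by tilting a binomial by $e^{|W_j|}$. That binomial has parameter $u=1/5$ if $j<J$ and $u=1/4$ if $j=J$.

Let $Q_j^*$ minimize $\mathrm{KL}(Q_j\|\cdot)$ over mixtures of binomials with $M_j$ trials, and let $\kappa_j$ be the minimum. The first-order condition says that $Q_j/Q_j^*$ has mean at most one under every such binomial, as in Grünwald, de Heide, and Koolen [2024]. So $\prod_jQ_j/Q_j^*$, set to zero if an unused outcome appears, has mean at most one under every $P_\mu$. Jensen's inequality gives
$$\Gamma(P)\ge\mathbb E_P\sum_{j\text{ odd}}\kappa_j.\tag{13}$$

*Step 3: Many indices are regular.* Under $P_\theta$, $|\operatorname{Cov}(W_j,W_k)|\le2^{-|j-k|}$. For any choice of signs, $\sum_j\pm W_j$ therefore has variance at most $3J$. It is a sum of independent centered terms bounded by $2T^{-1/4}$. Using $e^x\le1+x+x^2$ for $|x|\le1$ and summing over signs, for large $T$,
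$$\mathbb E_Pe^{\sum_j|W_j|}\le\mathbb E_{P_\theta}e^{2\sum_j|W_j|}\le2^Je^{12J}.$$
Thus $\mathbb E_P\sum_j|W_j|\le13J$. Call an odd $j$ *regular* if $|W_{j-1}|,|W_{j+1}|\le104$. By Markov's inequality, the expected number of regular indices is at least $J/4$.

*Step 4: Each regular index contributes.* We claim that for large $T$, $\kappa_j$ is bounded below by a positive absolute constant whenever $j$ is regular. Otherwise there is a sequence of regular cases with $T\to\infty$ and $\kappa_j\to0$. Along it $M_j\to\infty$, and we may take $u$ constant. Let
$$V=\frac{S_j-S_{j+1}-uM_j}{\sqrt{M_ju(1-u)}}.$$
By regularity, along a subsequence $W_j$ is an affine function of $V$ whose slope tends to some $a>0$ and whose intercept tends to some $b$. By the central limit theorem and Hoeffding's tail bound, the law of $V$ under $Q_j$ converges to the density proportional to $\exp(|av+b|-v^2/2)$.

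By Pinsker's inequality, its law under $Q_j^*$ has the same limit. Chebyshev's inequality then forces $\sqrt{M_j}(u'-u)$ to be tight, where $u'$ is the random binomial parameter of $Q^*_j$. So the limit is a location mixture of standard normals, and has a smooth density. This contradicts the kink at $v=-b/a$.

Together with (13), this bounds $\Gamma(P)$ below by a constant multiple of $J$, and $J$ has order $\min\{n,\log T\}$. □
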